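# Exact Limits for the Metadetection of Line-Search Oracle Attacks on Gaussian Hosts

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many dummy queries are needed to hide a line search from a smart detector. We use the Gaussian model of Tondi, Comesaña-Alfaro, Pérez-González and Barni, with fixed watermark strength and fixed signal-to-noise ratio (SNR) of at least one. Those authors gave a sufficient condition on the batch size for a metadetector aided by a genie. We remove the genie and find the exact critical growth rate of the batch size for every line search whose length is subexponential in the dimension. Below this rate, a scan running in time polynomial in the batch size has exponentially small errors. Above it, no test is asymptotically better than guessing. The critical rate exceeds the genie-aided guarantee at every such SNR and, unlike that guarantee, is unbounded in the SNR. For searches of fixed length, the scan also attains the optimal trade-off between the error exponents. For exponentially long searches, we find the critical rate against the worst-case search when the watermark power is less than twice the host power.**

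***Index Terms*—Adversarial signal processing, composite hypothesis testing, error exponents, oracle attacks, strong converse, zero-bit watermarking.**

## I. Introduction

A binary detector that answers queries reveals information about its decision boundary. Oracle attacks collect this information, usually by searching along a segment whose extremes receive opposite answers. The resulting queries are almost collinear, so a defender who keeps them may notice the attack. The attacker can respond by surrounding them with queries that look honest. This paper asks how much of this cover he needs.

### A. Smart detection with dummy queries

Tondi, Comesaña-Alfaro, Pérez-González and Barni [1] formalized the problem as follows. A *metadetector* observes $N$ queries in $\mathbb R^L$. Under attack, $D$ of them are dummies and $k=N-D$ form a noisy line search. The strongest result of [1] is that, for $\mathrm{SNR}>1$, both error probabilities can be made to vanish if

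$$k\ge 3\qquad\text{and}\qquad \frac{\log N}{L-1}<\frac14\Big(1-\frac1{\mathrm{SNR}}\Big)^2. \tag{1}$$

This result concerns the Genie-Aided Metadetector (GAM). GAM is given the eigenvectors of the covariance matrix under attack, which depend on the positions and weights of the hidden queries. The guarantee proved in [1] for a metadetector without a genie requires $N<L$ and $k\to\infty$. No necessary condition is given there.

### B. Contribution

Call $R=\lim L^{-1}\log N$ the *rate* of the batch. Fix $\mathrm{SNR}\ge1$ and the watermark-to-host power ratio $\eta>0$, and put

$$c_*\triangleq\frac12\Big(\log \mathrm{SNR}+\frac1{\mathrm{SNR}}-\frac1{2+\eta}\Big). \tag{2}$$

In the Gaussian model of [1], and without a genie, we obtain the following results.

1. **Critical rate (Theorem 1).** Every line search with $\log k=o(L)$ has an explicit critical rate. Below it, a scan over subsets of bounded size detects the attack. Above it, every metadetector fails.
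2. **Error exponents (Theorem 2).** For fixed $k$, the scan has the best possible false negative exponent at every positive false positive exponent.
3. **Best attack (Theorem 3).** Against the best choice of weights, the critical rate lies between $(1-2/k)c_*$ and $c_*$. The lower value is exact for fixed $k$ at high SNR, and for $k=3$ whenever $\eta\le1/5$.
4. **Long searches (Theorem 4).** For exponentially large $k$ and $\eta<2$, we determine the critical rate against the best choice of weights.

In particular, a scan of at most three queries at a time detects every line search at all rates below $c_*/3$. This value always exceeds the right side of (1). It grows like $\frac16\log\mathrm{SNR}$, whereas (1) stays below $1/4$.

Section II reviews related work, Section III sets up the test, and Section IV introduces the scan. Section V derives the four theorems. Section VI evaluates the formulas, and Section VII concludes.

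## II. Prior art

Oracle attacks on watermark detectors go back to the sensitivity attack [2], which was later made independent of the detection function [3]. Smart detectors were proposed in [4], and mixtures of honest and malicious queries were analyzed in [5] and [1]. Related defenses have since appeared in machine learning [6], [7]. Hooda *et al.* [8] bound the detection and false positive trade-off of defenses based on query similarity. To our knowledge, (1) has remained the strongest guarantee stated for the model of [1].

In statistics, the detection of a few dependent Gaussian variables has been studied for positive correlations [9] and for sparse principal components [10]. The bounds there match up to constant or logarithmic factors. The closest result to ours is due to Dong, Jiang, Pham and Yao [11, Theorem 6]. For exponentially many independent vectors, they find the limiting set of Gram submatrices of a fixed size. This set is described by one divergence constraint for each subset of indices.

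The same constraints, with an added term for the watermark, define our critical rate. For fixed $k$, their theorem already implies that a covariance outside the limiting set can be detected. It describes only the null hypothesis, however, and a planted configuration might be detectable even when similar ones occur by chance. Our converse excludes this. We also treat error exponents, growing $k$ and the attacker's optimization.

Several of our tools have earlier sources. Densest substructures and truncated second moments are standard in planted subgraph problems [12], [13]. Thresholding an empirical divergence is Hoeffding's idea [14]. The formula of Theorem 4 has the form of the sparse mixture boundaries of Cai and Wu [15] and Kotekal [16], and its counting test follows the idea of higher criticism [17]. Here that test must also cope with an unknown line, unequal weights and a composite null hypothesis. Conditioning on the common component of the dependent vectors, as we do in the converse of Theorem 4, is used in [9].

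## III. Metadetection of hidden line searches

### A. Notation

Logarithms are natural, $[k]=\{1,\dots,k\}$, and $|S|$ is the size of a set. We write

$$h(x)=x-1-\log x,\qquad d(x)=\min\{|x|,|1-x|\},\qquad v(x)=x^2+(1-x)^2.$$

The watermark $\mathbf w\in\{-\gamma,\gamma\}^L$ and the host variance $\sigma_X^2$ are known to the metadetector. We normalize $\sigma_X=1$. The parameters

$$\epsilon=\sigma_N^2/\sigma_X^2=1/\mathrm{SNR}\in(0,1],\qquad \eta=\gamma^2/\sigma_X^2>0$$

stay fixed as $L\to\infty$. Set $n=L-1$. Each query decomposes as $\mathbf y=\tau(\mathbf y)\mathbf w+\mathbf z(\mathbf y)$, where $\mathbf z(\mathbf y)$ lies in the $n$-dimensional space $\mathbf w^\perp$.

A *pattern* of size $j$ is a pair $\omega=(\Sigma,\boldsymbol\mu)$, with $\Sigma$ a positive definite $j\times j$ matrix and $\boldsymbol\mu\in\mathbb R^j$. Its restriction to a nonempty set $S\subseteq[j]$ is $\omega_S$. Let $Q_\omega$ be the law of $j$ jointly Gaussian queries with means $\mu_i\mathbf w$ and cross-covariances $\Sigma_{il}I_L$. The Kullback–Leibler divergence of $Q_{\omega'}$ from $Q_\omega$ is $L\,\mathcal D(\omega'\|\omega)$, where

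$$\mathcal D(\omega'\|\omega)=\tfrac12\big[\operatorname{tr}(\Sigma^{-1}\Sigma')-j-\log\det(\Sigma^{-1}\Sigma')+\eta(\boldsymbol\mu'-\boldsymbol\mu)^T\Sigma^{-1}(\boldsymbol\mu'-\boldsymbol\mu)\big]. \tag{3}$$

The divergence from the nearest honest pattern is

$$J(\omega)\triangleq\min_{\mathbf s\in\{0,1\}^j}\mathcal D\big(\omega\|(I,\mathbf s)\big)=\tfrac12\Big[\operatorname{tr}\Sigma-j-\log\det\Sigma+\eta\sum_i d(\mu_i)^2\Big]. \tag{4}$$

Both $J$ and $\mathcal D(\cdot\|\omega)$ are continuous and have compact sublevel sets.

The *empirical pattern* $\hat\omega_A$ of the queries indexed by $A$ has entries $\hat\Sigma_{il}=\langle\mathbf z(\mathbf y_i),\mathbf z(\mathbf y_l)\rangle/n$ and $\hat\mu_i=\tau(\mathbf y_i)$. Thus $\hat\Sigma$ is a principal submatrix of the sample covariance matrix of [1]. If it is singular, we set $J(\hat\omega_A)=\infty$.

### B. Formalization of the metatest

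*Definition 1 (Honest batch):* The $N$ queries are independent with laws $\mathcal N(s_i\mathbf w,I_L)$, for unknown indicators $s_i\in\{0,1\}$.

*Definition 2 (Batch under attack):* At $k\ge3$ unknown positions, the batch contains the extremes $\mathbf Y_1\sim\mathcal N(\mathbf w,I_L)$ and $\mathbf Y_2\sim\mathcal N(\mathbf 0,I_L)$ and the queries

$$\mathbf Y_i=\psi_i\mathbf Y_1+(1-\psi_i)\mathbf Y_2+\mathbf N_i,\qquad 3\le i\le k.$$

Here $\psi_i\in[0,1]$ and $\mathbf N_i\sim\mathcal N(\mathbf 0,\epsilon I_L)$. The other queries are dummies distributed as in Definition 1. The extremes, noises and dummies are independent.

Put $\psi_1=1$, $\psi_2=0$ and $\mathbf a_i=(\psi_i,1-\psi_i)^T$. The aligned queries then have the pattern $\omega^\psi=(\Sigma,\boldsymbol\psi)$, where

$$\Sigma_{il}=\mathbf a_i^T\mathbf a_l+\epsilon\,\mathbf 1\{i=l\ge3\}. \tag{5}$$

This is the covariance analyzed in [1, Sect. V-B].

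A metadetector is a function $\phi$ of the batch with values in $[0,1]$, giving the probability of an alarm. Its false positive probability $P_F$ is maximized over the indicators. Its false negative probability $P_M(\boldsymbol\psi)$ is maximized over the positions and the indicators of the dummies. In all our converses, $\phi$ may depend on $k$ and $\boldsymbol\psi$.

## IV. Scan metadetection

### A. The scan metadetector

*Definition 3 (Scan of order $m<n$ and level $\alpha$):* Raise an alarm if some set $A\subseteq[N]$, of size $j\in[m]$, satisfies

$$(n-j)\,J(\hat\omega_A)\ \ge\ j\log N+2j^2\log(4L)+\log(2/\alpha). \tag{6}$$

Given $m$ and $\alpha$, the rule does not use the positions, the weights, $k$ or $\epsilon$. It takes $O(N^2L+m^3N^m)$ operations.

### B. False positive probability

We first show that, for every pattern $\omega$ of size $j<n$ and every $t\ge 0$,

$$Q_\omega\{\mathcal D(\hat\omega\|\omega)\ge t\}\le(4L)^{2j^2}e^{-(n-j)t}. \tag{7}$$

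Subtracting the means and applying $\Sigma^{-1/2}$ across the queries reduces the claim to $\omega=(I,\mathbf 0)$. By Bartlett's decomposition [18, Ch. 7], $n\hat\Sigma=TT^T$, where $T$ is lower triangular with independent entries. Those below the diagonal are standard normal, and $T_{ii}^2\sim\chi^2_{\nu_i}$ with $\nu_i=n-i+1$. The variables $G_i=\sqrt{\eta L}\,\hat\mu_i$ are independent standard normals, independent of $T$. Hence

$$n\mathcal D(\hat\omega\|\omega)=\frac12\sum_{i>l}T_{il}^2+\frac n2\sum_i h(T_{ii}^2/n)+\frac n{2L}\sum_iG_i^2.$$

Let $\nu=n-j+1$. Since $h(x/n)\le h(x/\nu_i)+(i-1)/\nu_i$ and $\nu\le\nu_i\le n$, we get

$$\nu\mathcal D(\hat\omega\|\omega)\le\frac{j(j-1)}4+\sum_{i>l}\frac{T_{il}^2}2+\sum_i\frac{\nu_i}2h(T_{ii}^2/\nu_i)+\sum_i\frac{G_i^2}2.$$

The right side contains $j(j+3)/2$ independent nonnegative random terms. By the Chernoff bounds for normal and chi-square variables, each such term $W$ satisfies $\Pr\{W\ge x\}\le2e^{-x}$. For $\theta=1-1/\nu$, this gives $\mathrm E\,e^{\theta W}\le(1+\theta)/(1-\theta)\le2\nu$. As $\theta\nu=n-j$,

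$$\mathrm E\,e^{(n-j)\mathcal D(\hat\omega\|\omega)}\le e^{j(j-1)/4}(2\nu)^{j(j+3)/2}\le(4L)^{2j^2}.$$

Markov's inequality proves (7).

In an honest batch, $J(\hat\omega_A)\le\mathcal D(\hat\omega_A\|(I,\mathbf s_A))$. A union bound therefore gives, for every $N$,

$$P_F\le\sum_{j=1}^m\binom Nj\frac{\alpha}{2N^j}\le\frac{e-1}2\,\alpha<\alpha. \tag{8}$$

### C. Divergence of a line search

Rule (6) charges $\log N$ for each query in the tested set. The relevant quantity is thus the largest divergence per query,

$$\rho(\boldsymbol\psi)\triangleq\max_{\emptyset\ne S\subseteq[k]}\frac{J(\omega^\psi_S)}{|S|}. \tag{9}$$

To evaluate it, let $S^\circ=S\setminus\{1,2\}$. Let $\Pi_S$ be the projection of $\mathbb R^2$ onto the coordinates in $\{1,2\}\setminus S$. In $\Sigma_S$, the block of the extremes is an identity matrix, and its Schur complement is $\epsilon I+[\mathbf a_i^T\Pi_S\mathbf a_l]_{i,l\in S^\circ}$. Sylvester's determinant identity then gives

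$$J(\omega^\psi_S)=\sum_{i\in S^\circ}c(\psi_i)-\Delta_S, \tag{10}$$

where

$$c(x)=\tfrac12\big[h(\epsilon)+v(x)+\eta\, d(x)^2\big],\qquad \Delta_S=\tfrac12\log\det\Big(I_2+\frac1\epsilon\sum_{i\in S^\circ}\Pi_S\mathbf a_i\mathbf a_i^T\Pi_S\Big). \tag{11}$$

Since $\|\mathbf a_i\|\le1$, we have $0\le\Delta_S\le\log(1+|S|/\epsilon)$. Also, $\Delta_S=0$ when $S$ contains both extremes. In particular, $\rho(\boldsymbol\psi)\le\max_{[0,1]}c$ for every $k$.

Small sets almost attain (9), however long the search is. Give the score $c(\psi_i)$ to each $i\ge3$ and the score $0$ to the extremes. If a maximizer in (9) has more than $m$ elements, keep the $m$ with the highest scores. The average score does not decrease, so (10) yields

$$\max_{1\le|S|\le m}\frac{J(\omega^\psi_S)}{|S|}\ \ge\ \rho(\boldsymbol\psi)-\frac{\log(1+m/\epsilon)}m. \tag{12}$$

## V. Limiting performance of the metadetection

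Each subsection derives one theorem and then states it.

### A. Critical rate

Fix $\delta>0$. We show that the scan succeeds at a distance $\delta$ below $\rho(\boldsymbol\psi)$, and that every test fails at a distance $\delta$ above it.

*1) False negatives of the scan.* Suppose that $\log N\le L(\rho(\boldsymbol\psi)-\delta)$. Choose $m$ so that the last term of (12) is at most $\delta/4$. Then some $S$ of size $j\le m$ has $J(\omega^\psi_S)\ge j(\rho(\boldsymbol\psi)-\delta/4)$.

The restrictions of size at most $m$ of all line-search patterns form a compact family, being a finite union of continuous images of cubes. Hence there is $\zeta_0>0$ such that, for every $\omega$ in this family,

$$\mathcal D(\omega'\|\omega)<\zeta_0\quad\Longrightarrow\quad J(\omega')\ge J(\omega)-\delta/4.$$

Let $A$ be the positions of the queries in $S$. By (7), outside an event of probability at most $(4L)^{2m^2}e^{-(n-m)\zeta_0}$ we have $J(\hat\omega_A)\ge j(\rho(\boldsymbol\psi)-\delta/2)$. In that case

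$$(n-j)J(\hat\omega_A)-j\log N\ge L\delta/2-O(1),$$

uniformly in $k$ and $\boldsymbol\psi$. Take $\alpha=e^{-bL}$ with $0<b\le\min\{\delta/4,\zeta_0/2\}$. For large $L$, condition (6) then holds, and $P_M(\boldsymbol\psi)\le e^{-bL}$.

*2) A bound for all metadetectors.* Let $P=\frac12\mathcal N(\mathbf 0,I_L)+\frac12\mathcal N(\mathbf w,I_L)$. Let $Q$ be a law of $k$ queries, with density $r$ relative to $P^k$. We compare $P^N$ with the batch obtained by placing a sample of $Q$, in order, on a uniformly random $k$-subset of $[N]$. The other queries are drawn independently from $P$.

Write $\bar P_F$ and $\bar P_M$ for the errors of $\phi$ in this problem. They are averages over indicators and positions. Hence $\bar P_F\le P_F$, and $\bar P_M\le P_M(\boldsymbol\psi)$ when $Q=Q_{\omega^\psi}$.

Take a function $f$ with $0\le f\le r$, and put $q=\int f\,dP^k$. Let $f_S$ be obtained from $f$ by integrating out the queries outside $S$ with respect to $P$. Suppose that, for some $B,K>0$,

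$$\int f_S^2\,dP^{|S|}\le BK^{|S|}\qquad\text{for all nonempty }S\subseteq[k]. \tag{13}$$

We claim that

$$\bar P_M\ \ge\ q(1-\bar P_F)-\sqrt{\bar P_F\,B\,\big(e^{k^2K/N}-1\big)}. \tag{14}$$

Let $F=\binom Nk^{-1}\sum_{|A|=k}f(\mathbf Y_A)$, where $\mathbf Y_A$ lists the queries at the positions $A$. All expectations are under $P^N$, so $\mathrm EF=q$.

If $A$ and $A'$ are disjoint, then $\mathrm E[f(\mathbf Y_A)f(\mathbf Y_{A'})]=q^2$. If they share $j\ge1$ positions, integrating out the others leaves $\int f_Sf_{S'}\,dP^j$ for two sets $S,S'$ of size $j$. By Cauchy–Schwarz and (13), this is at most $BK^j$. Two independent uniform $k$-subsets share $j$ positions with probability at most $\binom kj(k/N)^j$. Thus

$$\operatorname{Var}F\le B\sum_{j\ge1}\binom kj\Big(\frac{kK}N\Big)^j\le B\big(e^{k^2K/N}-1\big).$$

The likelihood ratio of the batch is at least $F$, so

$$\bar P_M\ge\mathrm E[F(1-\phi)]=q(1-\bar P_F)-\mathrm E[(F-q)\phi].$$

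Cauchy–Schwarz and $\mathrm E\phi^2\le\bar P_F$ give (14).

*3) Application to Gaussian patterns.* Let $Q=Q_\omega$, where all $\Sigma_{ii}$ and $d(\mu_i)$ are at most a constant $C$. Suppose that, for some real $\lambda$ and $\varrho$,

$$J(\omega_S)\le\lambda+|S|\varrho\qquad\text{for all nonempty }S\subseteq[k]. \tag{15}$$

We show that, for each $\zeta>0$, (14) holds with a function $f$ for which

$$B=e^{\lambda L},\qquad K=2e^{(\varrho+\zeta)L},\qquad q\ge1-3ke^{-b'L}. \tag{16}$$

Here $b'>0$ depends only on $C$, $\zeta$ and $\eta$.

Let $r_S$ be the marginal densities of $r$. Let $\mathcal G$ be the event that $r_S\le BK^{|S|}$ for every nonempty $S$, and take $f=r\mathbf 1_{\mathcal G}$. Then $f_S\le r_S\mathbf 1\{r_S\le BK^{|S|}\}$, which implies (13). It remains to bound $q=Q(\mathcal G)$.

Let $s_i\in\{0,1\}$ be nearest to $\mu_i$. The density of $P$ is at least half that of $\mathcal N(s_i\mathbf w,I_L)$. For $|S|=j$, this gives

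$$\log r_S\le j\log2+\frac12\sum_{i\in S}\|\mathbf Y_i-s_i\mathbf w\|^2-\frac12X_S-\frac L2\log\det\Sigma_S,$$

where $X_S$ is the quadratic form in the Gaussian density of $Q_{\omega_S}$. Under $Q$, we have $X_S\sim\chi^2_{jL}$. Consider the events

$$\|\mathbf Y_i-s_i\mathbf w\|^2\le L\big(\Sigma_{ii}+\eta\,d(\mu_i)^2+\zeta\big),\qquad X_S\ge|S|L(1-\zeta).$$

If they hold for all $i$ and $S$, then $\log r_S\le LJ(\omega_S)+|S|(L\zeta+\log2)$ for all $S$, and $\mathcal G$ occurs.

By normal and chi-square tail bounds, each event of the first kind fails with probability at most $2e^{-b''L}$, for some $b''>0$ depending only on $C$, $\zeta$ and $\eta$. An event of the second kind fails with probability at most $e^{-|S|L\zeta^2/4}$. Put $b'=\min\{b'',\zeta^2/4\}/2$. For $L$ larger than a constant depending on the same parameters,

$$1-q\le ke^{-b'L}+\big(1+e^{-b'L}\big)^k-1.$$

This is at most $3ke^{-b'L}$ if $ke^{-b'L}\le1$. Otherwise the bound on $q$ in (16) is trivial. Thus (16) holds for all such $L$, whatever the value of $k$.

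*4) Converse.* Suppose that $\log N\ge L(\rho(\boldsymbol\psi)+\delta)$ and $k\le e^{bL}$. Apply (14)–(16) to $\omega^\psi$, with $C=2$, $\lambda=0$, $\varrho=\rho(\boldsymbol\psi)$ and $\zeta=\delta/4$. If $b\le\min\{\delta/8,b'/3\}$, then $k^2K/N\le2e^{-\delta L/2}$. For large $L$,

$$P_F+P_M(\boldsymbol\psi)\ge1-3e^{-2bL}-2e^{-\delta L/4}\ge1-e^{-bL}.$$

We have proved the following.

**Theorem 1 (Critical rate).** *For every $\delta>0$ there are $m$, $b>0$ and $L_0$, depending only on $\delta$, $\epsilon$ and $\eta$, such that the following holds for all $L\ge L_0$, all $3\le k\le N$ and all $\boldsymbol\psi$.*

*(a) If $\log N\le L(\rho(\boldsymbol\psi)-\delta)$, the scan of order $m$ and level $e^{-bL}$ has $P_F\le e^{-bL}$ and $P_M(\boldsymbol\psi)\le e^{-bL}$.*

*(b) If $\log N\ge L(\rho(\boldsymbol\psi)+\delta)$ and $k\le e^{bL}$, every metadetector has $P_F+P_M(\boldsymbol\psi)\ge1-e^{-bL}$.*

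The false negative bound in (a) uses only the aligned queries. It therefore remains valid if the attacker designs the dummies in any way he likes.

### B. Error exponents

Fix $k$, $\boldsymbol\psi$ and $\lambda>0$, and let $L^{-1}\log N\to R\in[0,\infty)$. We seek the best false negative exponent subject to $P_F\le e^{-\lambda L}$. Let $\mathcal A(R,\lambda)$ be the compact set of patterns of size $k$ with $J(\omega_S)\le\lambda+|S|R$ for all nonempty $S$. Define

$$E(R,\lambda)\triangleq\min_{\omega\in\mathcal A(R,\lambda)}\mathcal D(\omega\|\omega^\psi). \tag{17}$$

*1) The scan.* Take a fixed order $m\ge k$ and the level $e^{-\lambda L}$. Let $\zeta>0$. For large $L$, a miss forces the empirical pattern of the aligned queries into $\mathcal A(R,\lambda+\zeta)$. By (7),

$$P_M(\boldsymbol\psi)\le(4L)^{2k^2}e^{-(n-k)E(R,\lambda+\zeta)}.$$

As $\zeta\downarrow0$, these compact sets decrease to $\mathcal A(R,\lambda)$. Hence $E(R,\lambda+\zeta)\to E(R,\lambda)$, and the exponent of the scan is at least $E(R,\lambda)$.

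*2) Arbitrary metadetectors.* Suppose that $P_F\le e^{-\lambda L}$. Take a pattern $\omega$ that satisfies all the constraints of $\mathcal A(R,\lambda)$ strictly. For small $\zeta>0$, it satisfies (15) with $\varrho=R-2\zeta$. In (16) we then have $\bar P_FB\le1$, $k^2K/N\to0$ and $q\to1$. By (14), the probability $\beta$ of missing a randomly placed sample of $Q_\omega$ tends to one.

Let $\beta_\psi\le P_M(\boldsymbol\psi)$ be the corresponding probability for $Q_{\omega^\psi}$. The placement, the dummies and the test form the same channel in both cases. The data processing inequality gives

$$\beta\log(1/\beta_\psi)-\log2\le L\,\mathcal D(\omega\|\omega^\psi).$$

Therefore $\limsup\,-L^{-1}\log P_M(\boldsymbol\psi)\le\mathcal D(\omega\|\omega^\psi)$.

Such strictly feasible patterns are dense in $\mathcal A(R,\lambda)$. To see this, take $\omega\in\mathcal A(R,\lambda)$ and a binary vector $\mathbf s$ nearest to $\boldsymbol\mu$. Put $\omega^t=(1-t)\omega+t(I,\mathbf s)$. Since $\mathcal D$ is convex in its first argument, for $0<t\le1$ we have

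$$J(\omega^t_S)\le\mathcal D\big(\omega_S^t\|(I,\mathbf s_S)\big)\le(1-t)J(\omega_S)<\lambda+|S|R.$$

Continuity now gives the matching bound.

**Theorem 2 (Optimal exponents).** *Fix $k$, $\boldsymbol\psi$ and $\lambda>0$, and let $L^{-1}\log N\to R<\infty$. The scan of fixed order $m\ge k$ and level $e^{-\lambda L}$ has*

$$P_F\le e^{-\lambda L},\qquad P_M(\boldsymbol\psi)=e^{-LE(R,\lambda)+o(L)}.$$

*Every sequence of metadetectors with $P_F\le e^{-\lambda L}$ has $P_M(\boldsymbol\psi)\ge e^{-LE(R,\lambda)-o(L)}$.*

One scan is thus optimal for all searches of length at most $m$ at once. Knowing the weights would not improve the exponent.

### C. The attacker's best line search

The attacker wants to attain $\rho_k\triangleq\min_{\boldsymbol\psi}\rho(\boldsymbol\psi)$. For $0\le x\le1/2$,

$$v(x)+\eta\,d(x)^2=1-2x+(2+\eta)x^2.$$

By symmetry, $c$ is minimized on $[0,1]$ at $x_*=1/(2+\eta)$ and at $1-x_*$. Its minimum is the constant $c_*$ of (2).

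*1) General bounds.* Taking $S=[k]$ in (10) bounds $\rho(\boldsymbol\psi)$ from below. Setting $\psi_i=x_*$ for all $i\ge3$ and using $\Delta_S\ge0$ bounds $\rho_k$ from above. The result is

$$(1-2/k)\,c_*\le\rho_k\le c_*. \tag{18}$$

*2) High SNR.* Fix $k$. Put $\lceil(k-2)/2\rceil$ of the free weights at $x_*$ and the others at $1-x_*$. These two values differ because $\eta>0$. The full set has the ratio $(1-2/k)c_*$ in (9).

Let $\operatorname{rk}S$ be the rank of $\{\mathbf a_i:i\in S\}$. It equals $|S\cap\{1,2\}|$ plus the rank of $\{\Pi_S\mathbf a_i:i\in S^\circ\}$. By (10) and (11), as $\epsilon\to0$,

$$\frac{J(\omega^\psi_S)}{|S|}=\frac12\Big(1-\frac{\operatorname{rk}S}{|S|}\Big)\log\frac1\epsilon+O(1).$$

A proper subset of rank two has $\operatorname{rk}S/|S|>2/k$. A subset of rank one has equal weights, so $|S|\le(k-1)/2$ and the same inequality holds. For small $\epsilon$, the full set is therefore the maximizer, and the lower bound in (18) is attained.

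*3) Three aligned queries.* Let $k=3$, $\eta\le1/5$ and $\psi_3=x_*\in[5/11,1/2)$. Sets that omit query 3 have $J=0$. For the others, $2J=\epsilon-x_*-\log(\epsilon+y)$, with $y$ as follows.

| $S$ | $\{3\}$ | $\{1,3\}$ | $\{2,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|
| $y$ | $v(x_*)$ | $(1-x_*)^2$ | $x_*^2$ | $0$ |

We have $v(x_*)\ge1/2$ and $(1-x_*)^2\ge x_*^2\ge1/5$. So the full set maximizes (9) if the following two functions are nonpositive:

$$F_1(\epsilon)=2\epsilon-\tfrac{10}{11}+\log\epsilon-3\log(\epsilon+\tfrac12),\qquad F_2(\epsilon)=\epsilon-\tfrac5{11}+2\log\epsilon-3\log(\epsilon+\tfrac15).$$

Their derivatives have the signs of $2\epsilon^2-\epsilon+\frac12$ and $\epsilon^2-\frac45\epsilon+\frac25$, which are always positive. Moreover, $F_1(1)=\frac{12}{11}-3\log\frac32<0$ and $F_2(1)=\frac6{11}-3\log\frac65<0$. Both functions are thus negative on $(0,1]$.

*4) Comparison with GAM.* For every line search, $J(\omega^\psi_{\{1,2,3\}})=c(\psi_3)\ge c_*$. The argument of Sect. V-A1, applied to this set, shows that the scan of order three succeeds at all rates below $c_*/3$. Furthermore,

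$$\frac{c_*}3-\frac{(1-\epsilon)^2}4>\frac16\Big[\epsilon-\log\epsilon-\frac12-\frac32(1-\epsilon)^2\Big]\ge\frac{\log3-5/6}6>0.044. \tag{19}$$

The second inequality holds because the bracket has derivative $(1-\epsilon)(3-1/\epsilon)$, so its minimum on $(0,1]$ is at $\epsilon=1/3$.

**Theorem 3 (Best line search).** *The value $\rho_k$ satisfies (18). It equals $(1-2/k)c_*$ when the SNR exceeds a constant depending on $k$ and $\eta$. If $\eta\le1/5$, then for every $\mathrm{SNR}\ge1$,*

$$\rho_3=\frac16\Big(\log\mathrm{SNR}+\frac1{\mathrm{SNR}}-\frac1{2+\eta}\Big).$$

*For every $\eta>0$, $\mathrm{SNR}\ge1$ and $R<c_*/3$, the scan of order three, at a suitable level, has exponentially small errors uniformly in $k$ and $\boldsymbol\psi$. The value $c_*/3$ exceeds the right side of (1) by more than $0.044$.*

By Theorem 1, the critical rate against the worst-case weights is $\rho_k$ for fixed $k$. It is exactly $c_*$ when $k\to\infty$ with $\log k=o(L)$. The comparison (19) is with the guarantee proved for GAM. It does not say that a genie would be useless.

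*Remark 1 (Bisection).* Suppose that $k$ is fixed and each weight is a fixed function of the earlier binary answers. Given the extremes and the noises, the search coincides with one of at most $2^k$ nonadaptive searches. The false negative probability of the scan is then at most $2^k$ times the largest of the nonadaptive bounds. Such adaptivity does not lower the worst-case critical rate.

*Remark 2 (Other counterattacks).* Suppose only that the orthogonal components of three queries satisfy $\|\mathbf z_3-x\mathbf z_1-(1-x)\mathbf z_2\|^2\le n\theta$, for some real $x$ and $0<\theta\le3/2$. The vector $(-x,x-1,1)$ has squared norm at least $3/2$. Hence $\hat\Sigma$ has an eigenvalue at most $2\theta/3$, and

$$J(\hat\omega)\ge\tfrac12h(2\theta/3). \tag{20}$$

Take $\theta=\epsilon$ and a fixed level $\alpha$. For large $L$, the scan of order three then raises an alarm with certainty at every rate below $h(2\epsilon/3)/6$. For $\eta\le1/5$, this value is within $0.024+\epsilon/18$ of $\rho_3$. An attacker who keeps this accuracy can gain no more than that by redesigning the extremes, the noise and the dummies.

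### D. Exponentially long searches

Assume now that $\eta<2$, $L^{-1}\log k\to\kappa>0$ and $L^{-1}\log N\to R<\infty$. The aligned queries are then numerous enough for their rare fluctuations to be visible.

For $\xi=(p,u,t)\in\mathbb R\times(0,\infty)\times\mathbb R$ and $x\in[0,1]$, define

$$U_0(\xi)=\tfrac12[p^2+h(u)],\qquad U(\xi)=U_0(\xi)+\tfrac\eta2d(t)^2,$$

$$V_x(\xi)=\tfrac12h(u/\epsilon)+\tfrac1{2\epsilon}\big[(p-\sqrt{v(x)})^2+\eta(t-x)^2\big].$$

The function $V_x$ is convex and has compact sublevel sets. It vanishes only at $(\sqrt{v(x)},\epsilon,x)$, where $U=c(x)$. We will show that the critical rate is

$$\Phi(\kappa)\triangleq\inf_{x\in[0,1]}\ \max_{\xi:\,V_x(\xi)\le\kappa}\big[U(\xi)+2\big(\kappa-V_x(\xi)\big)\big]. \tag{21}$$

*1) Large deviations of one query.* For a unit vector $\mathbf e\perp\mathbf w$ and $\mathbf z=\mathbf z(\mathbf y)$, let

$$\xi_{\mathbf e}(\mathbf y)=\Big(\frac{\langle\mathbf z,\mathbf e\rangle}{\sqrt L},\ \frac{\|\mathbf z\|^2-\langle\mathbf z,\mathbf e\rangle^2}L,\ \tau(\mathbf y)\Big).$$

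For an honest query, this vector is distributed as $(G/\sqrt L,\ \chi^2_{L-2}/L,\ s+G'/\sqrt{\eta L})$. The coordinates are independent, and $G,G'$ are standard normal. By Chernoff bounds, the vector falls in a compact box $\mathcal B$ with probability at most $e^{-L\min_{\mathcal B}U+o(L)}$. For the first two coordinates alone, the same bound holds with $U_0$.

Call the extremes *typical* if all entries of their empirical pattern are within $L^{-1/3}$ of those of $(I_2,(1,0))$. This has probability tending to one. Under attack we condition on typical extremes, and all estimates are uniform over them.

Put $\mathbf m_x=x\mathbf Y_1+(1-x)\mathbf Y_2$, and let $\mathbf e_x$ be the direction of $\mathbf z(\mathbf m_x)$. A query of weight $x$ has the conditional law $P_x=\mathcal N(\mathbf m_x,\epsilon I_L)$. Under $P_x$, up to a deterministic shift of size $O(L^{-1/3})$, the vector $\xi_{\mathbf e_x}$ is distributed as

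$$\Big(\sqrt{v(x)}+\sqrt{\epsilon/L}\,G,\ \ \epsilon\chi^2_{L-2}/L,\ \ x+\sqrt{\epsilon/(\eta L)}\,G'\Big).$$

By Cramér's theorem [19, Sect. 2.2], it obeys a large deviation principle with rate function $V_x$. That is, the probability of a closed set is at most $e^{-L\inf V_x+o(L)}$, and that of an open set is at least $e^{-L\inf V_x-o(L)}$, the infimum being taken over the set.

*2) Converse.* Let $R>\Phi(\kappa)$. Choose $x$ for which the maximum in (21) is less than $R$, and set all free weights to $x$. Place the extremes in positions 1 and 2. In the honest batch, take $s_1=1$ and $s_2=0$, so that these two queries have the same law under both hypotheses. Conditionally on them, apply (14) to the other $N-2$ positions with $Q=P_x^{k-2}$.

For $\zeta>0$, let $\mathcal C=\{V_x\le\kappa+\zeta\}$. Take $f=\prod_if_1(\mathbf y_i)$, where $f_1=(dP_x/dP)\,\mathbf 1\{\xi_{\mathbf e_x}\in\mathcal C\}$. Then $q\ge1-ke^{-L(\kappa+\zeta)+o(L)}\to1$. Condition (13) holds with $B=1$ and $K=\int f_1^2\,dP=\int f_1\,dP_x$.

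When $\xi=\xi_{\mathbf e_x}(\mathbf y)$ lies in $\mathcal C$, the Gaussian densities give

$$\log\frac{dP_x}{dP}(\mathbf y)\le\log2+\frac12\min_{s\in\{0,1\}}\|\mathbf y-s\mathbf w\|^2-\frac{\|\mathbf y-\mathbf m_x\|^2}{2\epsilon}-\frac L2\log\epsilon=L\big(U-V_x\big)(\xi)+o(L).$$

Cover $\mathcal C$ by finitely many small closed sets, apply the large deviation upper bound on each, and let their diameters shrink. This yields

$$K\le\exp\big\{L\max_{\mathcal C}(U-2V_x)+o(L)\big\}.$$

By compactness, $2\kappa+\max_{\mathcal C}(U-2V_x)<R$ for small $\zeta$. Hence $(k-2)^2K/(N-2)\to0$. Applying (14) and averaging over the extremes gives $P_F+P_M(\boldsymbol\psi)\ge1-o(1)$.

*3) Construction of a test.* Let $R<\Phi(\kappa)$. Fix $x$ and take a maximizer $(p,u,t)$ in (21). It has $t\in[0,1]$. Otherwise $0<d(t)\le|t-x|$, and replacing $t$ by $x$ would preserve feasibility and increase the objective.

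Comparison with the zero of $V_x$ shows that $U-2V_x\ge c(x)\ge1/4$ at the maximizer. Since $d(t)\le1/2$, it follows that $U_0-V_x\ge1/4-\eta/8>0$ there.

Move the maximizer slightly towards the zero of $V_x$, and call the new point $\xi^x$. Put $g_x=\kappa-V_x(\xi^x)$. By convexity and continuity, a small closed box $\mathcal B_x$ centered at $\xi^x$ satisfies

$$g_x>0,\qquad \kappa-\min_{\mathcal B_x}U_0<g_x,\qquad R-\min_{\mathcal B_x}U<2g_x. \tag{22}$$

Under $P_x$, the vector $\xi_{\mathbf e_x}$ falls in the concentric box of half the size with probability at least $e^{-LV_x(\xi^x)-o(L)}$. The map $(\mathbf e,\mathbf y/\sqrt L)\mapsto\xi_{\mathbf e}(\mathbf y)$ is Lipschitz on bounded sets, uniformly in $L$. Also, $\|\mathbf m_{x'}-\mathbf m_x\|=O(|x'-x|\sqrt L)$. Coupling the noises, we find $\zeta_x\in(0,1)$ such that

$$P_{x'}\{\xi_{\mathbf e}\in\mathcal B_x\}\ge e^{-LV_x(\xi^x)-o(L)}\quad\text{whenever }|x'-x|<\zeta_x,\ \|\mathbf e-\mathbf e_x\|\le\zeta_x. \tag{23}$$

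Choose finitely many points $x$ whose intervals $(x-\zeta_x,x+\zeta_x)$ cover $[0,1]$. Let $\zeta$ be the least of their radii. Take a $\zeta$-net of the unit sphere of $\mathbf w^\perp$ with at most $(3/\zeta)^L$ points. For each chosen $x$ and each $\mathbf e$ in the net, define:

- $X$, the number of queries with $\xi_{\mathbf e}\in\mathcal B_x$;
- $M$, the number of queries whose coordinate $\tau$ lies in the third side of $\mathcal B_x$;
- $\pi$, the probability that the first two coordinates of $\xi_{\mathbf e}$, for an honest query, lie in the first two sides of $\mathcal B_x$.

The number $\pi$ does not depend on the indicator of the query. The test raises an alarm if, for some pair $(x,\mathbf e)$,

$$X-\pi M>L\sqrt{\pi M}+L^2. \tag{24}$$

*4) Errors of the test.* In an honest batch, $X$ is binomial with parameters $(M,\pi)$ given all the coordinates $\tau$. Bernstein's inequality gives

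$$\Pr\big\{|X-\pi M|>L\sqrt{\pi M}+L^2\big\}\le2e^{-3L^2/8}. \tag{25}$$

There are $e^{O(L)}$ pairs, so $P_F\to0$.

Under attack, one of the intervals contains at least a fixed positive fraction of the free weights. Take its center $x$ and a point $\mathbf e$ of the net nearest to $\mathbf e_x$. This choice is independent of the dummies. Split $X=X_a+X_d$ and $M=M_a+M_d$ into the contributions of the aligned queries and the dummies. With probability tending to one, uniformly in $\boldsymbol\psi$, the following hold:

- $X_a\ge e^{Lg_x-o(L)}$, by (23), conditional independence and Chebyshev's inequality.
- $\pi M_a\le\pi k$ is exponentially smaller than $e^{Lg_x}$, by the second inequality in (22).
- $\sqrt{\pi M_d}$ is exponentially smaller than $e^{Lg_x}$. This follows from $\mathrm E[\pi M_d]\le Ne^{-L\min_{\mathcal B_x}U+o(L)}$, Markov's inequality and the third inequality in (22).
- $X_d-\pi M_d\ge-L\sqrt{\pi M_d}-L^2$, by (25) applied to the dummies.

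Together these imply (24) for large $L$.

**Theorem 4 (Long searches).** *Let $\eta<2$, $L^{-1}\log k\to\kappa>0$ and $L^{-1}\log N\to R<\infty$.*

*(a) If $R<\Phi(\kappa)$, the test (24), which does not use the positions or the weights, has $P_F+\sup_{\boldsymbol\psi}P_M(\boldsymbol\psi)\to0$.*

*(b) If $R>\Phi(\kappa)$, there are weights for which every metadetector has $P_F+P_M(\boldsymbol\psi)\ge1-o(1)$.*

Evaluating (21) at the zero of $V_x$ gives $\Phi(\kappa)\ge c_*+2\kappa$. Taking $x=x_*$ shows that $\Phi(\kappa)\to c_*$ as $\kappa\downarrow0$. The exponential regime therefore joins the subexponential one continuously.

## VI. Numerical illustration

Table I evaluates the formulas for $\eta=0.01$. No simulation is involved.

TABLE I. RATES IN NATS PER DIMENSION.

| SNR | GAM guarantee (1) | Critical rate $\rho_3$ | Critical rate $c_*$ ($k\to\infty$, $\log k=o(L)$) |
|---|---|---|---|
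| 1.2 | 0.007 | 0.086 | 0.259 |
| 2 | 0.063 | 0.116 | 0.348 |
| 10 | 0.203 | 0.318 | 0.953 |
| 30 | 0.234 | 0.490 | 1.469 |
| $10^4$ | 0.250 | 1.452 | 4.356 |

The bounds are also informative in moderate dimension. Take $L=400$ and $\mathrm{SNR}=10$, values simulated in [1] with $N=300$. Use the scan of order three and level $10^{-6}$.

The probability that $\|\mathbf z(\mathbf N_3)\|^2>1.5\,n\epsilon$ is at most $e^{-nh(1.5)/2}<10^{-8}$. Outside this event, (20) shows that the left side of (6) exceeds $277$ for the first three aligned queries. The right side is less than $3\log N+148$. Hence $P_F\le10^{-6}$ and $P_M(\boldsymbol\psi)\le10^{-8}$ for every line search and every $N\le10^{18}$. In this example, the cost of the scan would limit the batch size long before its error probabilities did.

## VII. Conclusions

In the Gaussian model, a line search of subexponential length is hidden when the rate of the batch exceeds its largest divergence per query, and is detectable when the rate is smaller. A scan over small subsets approaches this limit without a genie, and it has optimal error exponents for searches of fixed length. For exponentially long searches and $\eta<2$, a counting test attains the worst-case limit.

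Three questions remain open. We have not described the errors at the critical rate itself. For general $k$ at low SNR, $\rho_k$ is given by a finite-dimensional minimization, which we have bounded but not solved in closed form. Finally, the false positive bound relies on white Gaussian hosts, so applying the scan to natural images would require a suitable model of honest queries.
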